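# On the Approximation Threshold of Column Selection for ECOC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the problem of selecting the columns of an error-correcting output code (ECOC) from a given pool so as to maximize the training accuracy. Danoyan proved it NP complete when the number $l$ of classes grows with the input. We determine its approximability for every fixed $l\ge2$: unless P = NP, the threshold is exactly $2^{1-l}$. The hardness holds even when some selection makes no errors. If, in addition, the classes have equal sizes, the threshold is exactly $1/l$, the accuracy of guessing. Hardness with ratio $2^{-(1-\varepsilon)l}$ is also proved for pools of pairwise distinct columns with logarithmically many classes.

### Keywords

Approximation threshold, Column selection, ECOC, Ensemble pruning, Multiclass classification

## 1. INTRODUCTION

In multiclass classification one receives training objects labelled by classes $1,\dots,l$ and looks for a rule that predicts the label. The ECOC approach [2, 3] assembles such a rule from binary classifiers. The classes index the rows of a binary matrix. Every column splits the classes into two groups, and a classifier is trained to tell these groups apart. An object is assigned to the class whose row is closest, in Hamming distance, to the vector of classifier outputs.

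Danoyan [1] considered the Column Selection (CS) problem: given $M$ columns with their trained classifiers, keep a subset that classifies as many training objects as possible correctly. He proved that CS is NP complete. His reduction uses more than $2M/3$ classes. Repeating its last training object gives a large approximation gap in that regime, but says nothing about a small number of classes.

Several related problems are known to be hard. Crammer and Singer [4] treated code design in which the entries of the matrix are the unknowns. For $l=2$, CS amounts to pruning a majority vote. Hardness results for pruning and for threshold functions with 0/1 weights appear in [5] and [6]. For halfspaces with real weights, it is NP hard to distinguish accuracy $1-\varepsilon$ from accuracy $1/2+\varepsilon$ [7, 8], while the case without errors is solved by linear programming. We know of no earlier tight bound for CS.

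Our goal is to find how well CS can be solved in polynomial time. We prove the following for every $\varepsilon>0$.

1. For each fixed $l\ge2$, a fraction $2^{1-l}-\varepsilon$ of the optimum can be obtained in polynomial time. Exceeding $2^{1-l}+\varepsilon$ is NP hard, even if a selection without errors exists.
2. If the classes have equal sizes and a selection without errors exists, the same two statements hold with $1/l$ in place of $2^{1-l}$.
3. If the columns of the pool must be distinct, exceeding $2^{-(1-\varepsilon)l}$ is NP hard already for $l=O(\log M)$. This is the smallest order of $l$ that such a pool allows.

## 2. COLUMN SELECTION

An instance consists of a binary $l\times M$ matrix with distinct rows $c^1,\dots,c^l$ and a list of $m$ training objects, of which $m_i\ge1$ belong to class $i$. An object $x$ is given by its class $i(x)$ and the vector $\gamma^x\in\{0,1\}^M$ of classifier outputs. As in [1], these outputs are part of the input.

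The reduction in [1] copies an arbitrary binary matrix into the pool, and we likewise allow equal columns. They represent different classifiers for the same split of the classes. For fixed $l$ they are unavoidable, since distinct columns force $M\le2^l$. Theorem 3 treats pools without repetitions.

A *selection* is a vector $z\in\{0,1\}^M$. It classifies $x$ correctly if, on the selected columns, $\gamma^x$ is strictly closer to $c^{i(x)}$ than to every other row. Put $s_{xt}=1$ if $\gamma^x_t=c^{i(x)}_t$, and $s_{xt}=-1$ otherwise. Every *sign vector* $s_x\in\{-1,1\}^M$ arises from some $\gamma^x$, so we may specify an object by its class and sign vector.

Let $D_{ik}=\{t: c^i_t\ne c^k_t\}$. The distance from $\gamma^x$ to row $k$, minus its distance to row $i(x)$, is the *margin*

$$\Delta_{xk}(z)=\sum_{t\in D_{i(x)k}}s_{xt}z_t. \tag{1}$$

Thus $x$ is classified correctly exactly when $\Delta_{xk}(z)>0$ for all $k\ne i(x)$. Let $R(z)$ be the number of such objects.

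A selection is *admissible* if it keeps the rows distinct, that is, if it contains a column from every $D_{ik}$ with $i\ne k$. The CS problem is to maximize $R(z)$ over admissible selections. We denote the maximum by OPT. An instance is *error-free* if $\mathrm{OPT}=m$, and *balanced* if $m_1=\dots=m_l$.

The *approximation threshold* of a family of instances is the supremum of the numbers $\theta$ for which a deterministic polynomial time algorithm always finds an admissible $z$ with $R(z)\ge\theta\cdot\mathrm{OPT}$ on that family.

## 3. HARDNESS OF APPROXIMATING CS PROBLEM

We start from the following NP complete problem.

**One-in-Three Problem** [9, problem LO4]: Given Boolean variables and $q\ge1$ triples of distinct variables, is there an assignment that makes exactly one variable true in each triple?

The first step turns it into a linear test with coefficients $\pm1$. The idea of adding equations with 4-wise independent signs and then using anti-concentration comes from Guruswami and Raghavendra [8]. Here the 0/1 unknowns let us obtain error-free instances, and no PCP theorem is needed. All lists below may contain repetitions.

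**Theorem 1.** *From an instance $\varphi$ of One-in-Three one can construct in polynomial time a number $n$ and a nonempty list $\mathcal A$ of vectors in $\{-1,1\}^n$ such that a uniformly random $a\in\mathcal A$ has the following properties.*

a. *The vectors $a$ and $-a$ have the same distribution, and at least one of $a_1,a_2,a_3$ always equals $-1$.*

b. *If $\varphi$ is solvable, there is $u\in\{0,1\}^n$ with $u_1=u_2=u_3=1$ and $\langle a,u\rangle=0$ for all $a\in\mathcal A$.*

c. *If $\varphi$ is unsolvable, then $\Pr[\langle a,u\rangle\ne0]\ge1/12$ for every nonzero $u\in\{0,1\}^n$.*

**Proof.** Introduce unknowns $h_0,\dots,h_q$, and unknowns $y_{j1},y_{j2},y_{j3}$ for the occurrences of variables in the $j$th triple. Take the equations

$$y_{j1}+y_{j2}+y_{j3}-h_j=0,\qquad h_{j-1}-h_j=0\qquad(j=1,\dots,q),$$

together with $y-y^*=0$ for every two consecutive occurrences $y,y^*$ of the same variable. In a 0/1 solution all $h_j$ are equal. If they are 0, the whole solution is zero. The solutions in which they are 1 correspond to the solutions of $\varphi$.

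Divide the equations into four groups, so that no unknown appears twice in a group. The equations with four terms form the first group. The equations with two terms are the edges of disjoint paths, so they split into two matchings, which form the next two groups. The fourth group is empty.

Replace each unknown $v$ by two coordinates $v',v''$, so that $n=2(4q+1)$. Give the numbers $1,2,3$ to $h_0',h_0'',h_1'$. With each group associate the following linear forms:

- the left side of each of its equations, with $v'+v''$ substituted for every $v$;
- the form $v'-v''$ for each unknown $v$ absent from the group.

The supports of the forms of one group partition the $n$ coordinates, and all nonzero coefficients are $\pm1$. A binary vector annihilates the forms of all four groups if and only if it is a solution of the equations with every coordinate doubled.

By [10], one can construct in polynomial time a list of vectors $\sigma\in\{-1,1\}^n$ whose coordinates are uniform and 4-wise independent. Append the negative of each vector, which preserves this property. For each $\sigma$ and each group, with forms $L_1,L_2,\dots$, put the coefficient vector of $\sum_j\sigma_jL_j$ into $\mathcal A$.

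The list $\mathcal A$ is symmetric. In the group containing $h_0-h_1=0$ we have $a_1=-a_3$, and in the other groups $a_1=-a_2$. This proves (a). A doubled solution proves (b).

For (c), some group has a form that does not vanish at $u$. For this group let $X=\sum_j\sigma_jL_j(u)$. By 4-wise independence, $\mathbb EX^2>0$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Cauchy–Schwarz inequality gives $\Pr[X\ne0]\ge(\mathbb EX^2)^2/\mathbb EX^4\ge1/3$. The group is chosen with probability $1/4$. ∎

**Lemma 1.** *A sum of $r\ge1$ independent symmetric integer random variables, each nonzero with probability at least $1/12$, takes any given value with probability at most $4/\sqrt r$.*

**Proof.** Condition on the absolute values of the terms, and let $J$ of them be nonzero. Their signs are independent and uniform. By Erdős's form of the Littlewood–Offord lemma [11], any value has conditional probability at most $2^{-J}\binom{J}{\lfloor J/2\rfloor}\le(J+1)^{-1/2}$. Since $J$ stochastically dominates a binomial variable with parameters $r$ and $1/12$, we have $\mathbb E(J+1)^{-1}\le12/(r+1)$. Jensen's inequality finishes the proof. ∎

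**Theorem 2.** *Fix $l\ge2$ and $\varepsilon\in(0,1/2)$. It is NP hard to distinguish error-free instances with $l$ classes from those in which every selection, admissible or not, satisfies*

$$R(z)\le(2^{1-l}+\varepsilon)m.$$

*For balanced instances the same holds with the bound $(1/l+\varepsilon)m$.*

**Proof.** Take $\mathcal A$ from Theorem 1. For $a\in\mathcal A$, obtain $a^+$ by changing the first $-1$ among $a_1,a_2,a_3$ to $+1$. Let $N=\lceil(64l/\varepsilon)^2\rceil$, and let $\mathcal B$ be the list of vectors

$$(a^1|\dots|a^{j-1}|(a^j)^+|a^{j+1}|\dots|a^N)\in\{-1,1\}^{Nn}, \tag{2}$$

one for each choice of $a^1,\dots,a^N\in\mathcal A$ and $j\in\{1,\dots,N\}$.

The pool consists of blocks $T_2,\dots,T_l$. Each block has $Nn$ columns, divided into $N$ segments as in (2). Every column of $T_b$ has a single 1, in row $b$. With $T_1=\emptyset$, we get $D_{ik}=T_i\cup T_k$ for $i\ne k$. Each class receives one object for every sign vector in the list $\mathcal B^{l-1}$. This instance is balanced, and it has polynomial size because $l$ and $N$ are constants.

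Suppose that $\varphi$ is solvable. For $u$ from Theorem 1(b) we have $\langle a,u\rangle=0$ and $\langle a^+,u\rangle=2$. Hence

$$\langle\beta,(u|\dots|u)\rangle=2\quad\text{for all }\beta\in\mathcal B. \tag{3}$$

Select $u$ in every segment. This selection is admissible, and all margins equal 2 or 4. The instance is error-free.

Suppose now that $\varphi$ is unsolvable, and fix any selection $z$. Choose a uniformly random sign vector $s\in\mathcal B^{l-1}$. Let $X_b^+=\sum_{t\in T_b}s_tz_t$, and let $X_b$ be the same sum before $a^j$ is changed to $(a^j)^+$ in that block. In particular, $X_1=X_1^+=0$. The variables $X_1,\dots,X_l$ are independent and symmetric, and $X_b^+-X_b\in\{0,2\}$. An object of class $i$ with sign vector $s$ has margins $X_i^++X_k^+$.

Let $r_b$ be the number of segments of $T_b$ on which $z$ is nonzero. Let $F_b$ be the event that the changed segment of $T_b$ is one of them, with $F_1=\emptyset$. This event has probability $r_b/N$ and is independent of $(X_1,\dots,X_l)$. Outside $F_b$ we have $X_b^+=X_b$.

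If $X_i^++X_k^+>0\ge X_i+X_k$, then $X_i+X_k\in\{-3,-2,-1,0\}$ and $F_b$ occurs for some $b\in\{i,k\}$ with $r_b\ge1$. Condition on the other of the two blocks and apply Lemma 1 to $X_b$, using Theorem 1(c). Each such $b$ contributes probability at most $(r_b/N)\cdot16/\sqrt{r_b}\le16/\sqrt N$. Therefore

$$\Pr[X_i^++X_k^+>0\ge X_i+X_k]\le32/\sqrt N. \tag{4}$$

By the union bound, the fraction of class $i$ classified correctly is at most $\rho_i+\varepsilon/2$, where

$$\rho_i=\Pr[X_i+X_k>0\text{ for all }k\ne i]=\Pr[X_i>X_k\text{ for all }k\ne i].$$

The second equality holds because changing the signs of all $X_k$ with $k\ne i$ preserves the joint distribution.

The events on the right are disjoint for different $i$, so $\sum_i\rho_i\le1$. This proves the assertion on balanced instances.

Moreover, $\rho_1=\prod_{k=2}^l\Pr[X_k>0]\le2^{1-l}$. Repeat every object of class 1 exactly $\lceil2l/\varepsilon\rceil$ times. An error-free instance stays error-free, and the other classes now contain at most $\varepsilon m/2$ objects. This proves the first assertion. ∎

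For pools without repetitions we let the number of blocks grow. To keep the instance small we replace the product $\mathcal B^{l-1}$ by expander walks, as in the derandomized products of [12].

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. It is NP hard to distinguish error-free instances from those in which $R(z)\le2^{-(1-\varepsilon)l}m$ for every selection $z$. This holds even when $l=O_\varepsilon(\log M)$, no column is constant, and no two columns are equal or complementary.*

**Proof.** Choose $\delta>0$ with $1/2+2\delta\le2^{-(1-\varepsilon/2)}$, and build $\mathcal B$ as in (2) with $N=\lceil(32/\delta)^2\rceil$. If $\varphi$ is unsolvable, then (4) with $i=1$, together with symmetry, gives

$$\Pr_{\beta\in\mathcal B}[\langle\beta,v\rangle>0]\le1/2+\delta\quad\text{for every }v\in\{0,1\}^{Nn}. \tag{5}$$

Let $C=\lceil4/\varepsilon\rceil$, and let $r\ge2$ be the least integer with $2^{r-1}>CrNn$. Put $g=Cr$ and $l=g+1+r$, so that $l=O(\log n)$.

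On the first $g+1$ rows take blocks $T_2,\dots,T_{g+1}$ as in Theorem 2. Extend these $gNn$ columns to the last $r$ rows by pairwise distinct binary words. Add the *extra columns* $(0^{g+1}|w)$ for all nonzero $w\in\{0,1\}^r$. All columns are distinct and nonzero, and all have 0 in the first row, so none is constant and no two are complementary. Also $M\ge2^r$, whence $l\le(C+2)\log_2M$. Any pair of rows that includes one of the last $r$ rows is separated by exactly $2^{r-1}$ extra columns.

For every square number of vertices there is an explicit 8-regular multigraph whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ [13, Section 8]. A fixed power of it is a multigraph of constant degree on $\mathcal B\times\mathcal B$. We choose the power so that its transition matrix is $A=\Pi+A'$, where $\Pi$ is the orthogonal projection onto the constant vectors and $\|A'\|\le\delta$. Label every vertex by its first coordinate.

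For each walk with $g$ vertices, create $l2^l$ objects of class 1. Their signs on the successive blocks are the labels along the walk, and their signs on the extra columns are $+1$. Every other class receives one object with all signs $+1$. The instance has polynomial size.

If $\varphi$ is solvable, select $u$ in every segment and select all extra columns. The selection is admissible, so the objects with all signs $+1$ are classified correctly. By (3), an object of class 1 has margin 2 against each of the classes $2,\dots,g+1$. Its other margins are at least $2^{r-1}-gNn>0$. Thus the instance is error-free.

If $\varphi$ is unsolvable, fix $z$. For $2\le b\le g+1$, let $S_b$ be the set of vertices whose labels have positive inner product with the restriction of $z$ to $T_b$. By (5), its density is at most $1/2+\delta$. Since $D_{1b}=T_b$, an object of class 1 can be classified correctly only if its walk lies in $S_2\times\dots\times S_{g+1}$.

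Let $P_b$ be the coordinate projection onto $S_b$, and let $e$ be the constant unit vector. Then $\|P_be\|^2\le1/2+\delta$, and hence $\|P_bAP_{b+1}\|\le1/2+2\delta$. The fraction of such walks is

$$\langle e,P_2AP_3\cdots AP_{g+1}e\rangle\le(1/2+2\delta)^g.$$

The other classes contain at most $2^{-l}m$ objects. Consequently

$$R(z)/m\le2^{1-(1-\varepsilon/2)g}\le2^{-(1-\varepsilon)l},$$

where the last inequality follows from $\varepsilon g/2\ge2r\ge r+2$. ∎

## 4. APPROXIMATION OF CS PROBLEM

We show that a bounded number of columns suffices to match Theorem 2. Sampling the members of a vote is a familiar device [14], but here it meets two difficulties. The margins may be as small as 1. Also, different pairs of classes may be separated by very different numbers of columns, so that no single sampling rate suits all pairs. The next lemma provides rates whose deviation from a constant, within each pair, is small compared with the sampling noise.

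**Lemma 2.** *For all $r\ge1$ and $\eta>0$ there is $B=B(r,\eta)$ with the following property. For any finite sets $V_1,\dots,V_r$ there are numbers $p_t\in(0,1]$, $t\in\bigcup_jV_j$, with $\sum_tp_t\le B$, such that for each $j$ either $p_t=1$ on $V_j$, or for some $\lambda>0$*

$$1+\sum_{t\in V_j}|p_t-\lambda|\le\eta\Big(\sum_{t\in V_j}p_t(1-p_t)\Big)^{1/2}. \tag{6}$$

**Proof.** Order the sets so that $|V_1|\le\dots\le|V_r|$. Put $U_0=\emptyset$ and $U_j=V_1\cup\dots\cup V_j$. Define

$$B_0=0,\qquad Q_j=B_{j-1}+2\eta^{-2}(1+B_{j-1})^2,\qquad B_j=B_{j-1}+2Q_j.$$

Start with $\lambda_0=1$. If $\lambda_{j-1}|V_j|\le2Q_j$, put $\lambda_j=\lambda_{j-1}$. Otherwise put $\lambda_j=Q_j/|V_j|<\lambda_{j-1}/2$, and call $j$ a *drop*. Let $p_t=\lambda_j$ on $U_j\setminus U_{j-1}$. In both cases $\lambda_j|V_j|\le2Q_j$, so $\sum_{t\in U_j}p_t\le B_j$. Take $B=B_r$.

Fix $j$. If none of $1,\dots,j$ is a drop, then $p_t=1$ on $V_j$. Otherwise let $d\le j$ be the last drop, and let $\lambda=\lambda_d<1/2$. We have $p_t=\lambda$ on $V_j\setminus U_{d-1}$ and $p_t\ge\lambda$ on $U_{d-1}$. Thus the left side of (6) is at most $1+B_{d-1}$. On the other hand,

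$$\sum_{t\in V_j}p_t(1-p_t)\ge\frac{\lambda(|V_d|-|U_{d-1}|)}2\ge\frac{Q_d-B_{d-1}}2=\eta^{-2}(1+B_{d-1})^2.$$

This gives (6). ∎

**Lemma 3.** *Fix $d$ and $\varepsilon>0$. The following holds for all sufficiently small $\eta>0$. Let $Y$ be a finite sum of independent centred random vectors of dimension at most $d$, all of whose coordinates are bounded by $\eta$ in absolute value. Suppose that each $Y_k$ has variance 1, and let $Y^*$ be a centred Gaussian vector with the same covariance matrix. Then*

$$\Pr[Y_k>\eta\text{ for all }k]\ge\Pr[Y_k^*\ge0\text{ for all }k]-\varepsilon.$$

**Proof.** Otherwise there is a sequence of counterexamples with $\eta\to0$. Pass to a subsequence on which the dimension is constant and the covariance matrices converge. By Lindeberg's central limit theorem, $(Y_k-\eta)_k$ and $Y^*$ converge in distribution to the same, possibly degenerate, Gaussian vector. Each of its coordinates is standard normal, so the boundary of the positive orthant has probability zero. The two probabilities therefore have the same limit, a contradiction. ∎

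**Theorem 4.** *For all $l\ge2$ and $\varepsilon\in(0,1)$ there is $K=K(l,\varepsilon)$ such that every instance with $l$ classes has an admissible selection $z$ of at most $K$ columns with*

$$R(z)\ge(2^{1-l}-\varepsilon)\,\mathrm{OPT}.$$

*If the instance is balanced and error-free, one can achieve $R(z)\ge(1/l-\varepsilon)m$. For fixed $l$ and $\varepsilon$, such a selection can be found in polynomial time.*

**Proof.** Choose $\eta$ so that Lemma 3 holds for $d=l-1$ with error $\varepsilon/3$, and so that $l^2\eta^2\le\varepsilon/3$. Let $\omega$ be an optimal admissible selection. Apply Lemma 2 to the $\binom l2$ nonempty sets $V_{ik}=\{t\in D_{ik}:\omega_t=1\}$, and put $p_t=0$ outside their union. Let $\xi$ be a random selection with independent coordinates and $\mathbb E\xi_t=p_t$.

Put $\sigma_{ik}^2=\sum_{t\in D_{ik}}p_t(1-p_t)$. Call a pair of classes *frozen* if $p_t=1$ on $V_{ik}$, and *free* otherwise. For a free pair, (6) gives $\sigma_{ik}\ge1/\eta$.

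We compare all objects with a single Gaussian vector. Take independent standard normal variables $\zeta_t$ and define

$$G_i=\sum_tc^i_t\sqrt{p_t(1-p_t)}\,\zeta_t,\qquad\pi_i=\Pr[G_i\ge G_k\text{ for all }k].$$

The product $(c^i_t-c^k_t)(c^i_t-c^{k'}_t)$ is 1 on $D_{ik}\cap D_{ik'}$ and 0 elsewhere. Hence

$$\mathrm{Cov}(G_i-G_k,\,G_i-G_{k'})=\sum_{t\in D_{ik}\cap D_{ik'}}p_t(1-p_t)\ge0. \tag{7}$$

For a frozen pair, $G_i=G_k$ identically. By Slepian's inequality [15], a centred Gaussian vector of dimension $d$ with nonnegative correlations has all coordinates nonnegative with probability at least $2^{-d}$. Also, some $G_i$ is always maximal. Therefore

$$\pi_i\ge2^{1-l}\ \text{ for every }i,\qquad\sum_i\pi_i\ge1. \tag{8}$$

Let $x$ be an object of class $i$ that $\omega$ classifies correctly. If the pair $i,k$ is frozen, then $\Delta_{xk}(\xi)=\Delta_{xk}(\omega)>0$. If it is free, then (6) gives

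$$\mathbb E\Delta_{xk}(\xi)\ge\lambda\Delta_{xk}(\omega)-\sum_{t\in V_{ik}}|p_t-\lambda|\ge-\eta\sigma_{ik}.$$

So $\xi$ classifies $x$ correctly whenever, for all free pairs $i,k$,

$$Y_k:=\sigma_{ik}^{-1}\sum_{t\in D_{ik}}s_{xt}(\xi_t-p_t)>\eta.$$

Each $Y_k$ has variance 1, and its summands are bounded by $1/\sigma_{ik}\le\eta$. Since $s_{xt}^2=1$, formula (7) shows that $Y$ has the same covariance matrix as $((G_i-G_k)/\sigma_{ik})_k$. By Lemma 3, $\xi$ classifies $x$ correctly with probability at least $\pi_i-\varepsilon/3$. This is also true if no pair $i,k$ is free.

The selection $\xi$ always separates a frozen pair. It fails to separate a free pair with probability at most $\exp(-\sigma_{ik}^2)\le\eta^2$. By Markov's inequality, it has more than $K=\lceil3B/\varepsilon\rceil$ columns with probability at most $\varepsilon/3$. Thus the event $H$ that $\xi$ is admissible and has at most $K$ columns has probability at least $1-2\varepsilon/3$.

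If $\omega$ classifies $R_i$ objects of class $i$ correctly, we obtain

$$\mathbb E[R(\xi)\mathbf 1_H]\ge\sum_i(\pi_i-\varepsilon)R_i.$$

Some outcome in $H$ achieves this value. The first inequality in (8) gives the general bound. For a balanced error-free instance $R_i=m/l$, and the second inequality in (8) gives the other bound. The algorithm examines all selections of at most $K$ columns and returns the best admissible one. ∎

The constant $K$ obtained here grows very quickly with $l$. For error-free instances there is a much faster algorithm, which also avoids the loss of $\varepsilon$. It combines the argument behind Harris's correlation inequality [17] with the method of pessimistic estimators [18].

**Theorem 5.** *Given an error-free instance, with $l$ part of the input, one can find in deterministic polynomial time a selection $z$ with $R(z)\ge2^{1-l}m$. An admissible selection with this property can be found in $M^{l-1}$ times a polynomial number of steps.*

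**Proof.** Extend (1) linearly to real vectors. Since the instance is error-free, linear programming finds a rational $p\in[0,1]^M$ with

$$\Delta_{xk}(p)\ge1\quad\text{for all }x\text{ and }k\ne i(x). \tag{9}$$

For a random selection $\xi$ with independent coordinates and mean $p$, put

$$f_{xk}(p)=\Pr[\Delta_{xk}(\xi)\ge1],\qquad\Phi(p)=\sum_x\prod_{k\ne i(x)}f_{xk}(p).$$

Jogdeo and Samuels [16] proved that if a sum of independent Bernoulli variables has integer mean $b$, then $b$ is a median of the sum. By monotonicity, a sum with mean at least $b$ is at least $b$ with probability at least $1/2$.

Let $\nu$ be the number of $t\in D_{i(x)k}$ with $s_{xt}=-1$. Then $\Delta_{xk}(\xi)+\nu$ is a sum of independent Bernoulli variables, each equal to $\xi_t$ or $1-\xi_t$. By (9), its mean is at least $\nu+1$. Hence $f_{xk}(p)\ge1/2$ and $\Phi(p)\ge2^{1-l}m$.

Fix all coordinates except $p_t$. For a given $x$, the functions $f_{xk}$ are nonnegative and affine in $p_t$. They are all nondecreasing if $s_{xt}=1$, and all nonincreasing if $s_{xt}=-1$. In both cases their product has nonnegative second derivative. Thus $\Phi$ is convex in $p_t$, and replacing $p_t$ by the better of 0 and 1 does not decrease $\Phi$.

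Round the fractional coordinates in this way, one at a time. Each $f_{xk}$ is computed exactly by dynamic programming over the partial sums of (1). All numbers have polynomial length, because every coordinate is 0, 1 or its initial value. At the end we have a binary vector $z$ with $R(z)=\Phi(z)\ge2^{1-l}m$.

It remains to ensure admissibility. Every admissible selection contains an admissible set of at most $l-1$ columns: repeatedly add a column that splits a group of rows that are still equal. Try all admissible sets $T$ of at most $l-1$ columns, adding to (9) the conditions $p_t=1$ for $t\in T$. At least one of these systems is feasible, and rounding its solution keeps the columns of $T$. ∎

Combining the upper and lower bounds gives our main result.

**Theorem 6.** *Assume P ≠ NP and fix $l\ge2$. The approximation threshold of the CS problem with $l$ classes is exactly $2^{1-l}$. On error-free instances it is also $2^{1-l}$, and this value is attained. On balanced error-free instances it is exactly $1/l$.*

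**Proof.** Theorems 4 and 5 supply the algorithms. An algorithm with a larger constant ratio would distinguish the two cases of Theorem 2 for sufficiently small $\varepsilon$, which would imply P = NP. ∎
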